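\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm,physics,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\MIO}{\mathrm{MIO}}

\begin{document}

\title{Generic incomparability of quantum coherence under maximally incoherent operations, with catalysts and many copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cunden, Facchi, Florio and Gramegna proved that two independent uniformly random pure states in dimension $n$ are connected by an incoherent operation with probability tending to zero. We extend this theorem to maximally incoherent operations, the largest class of channels that create no coherence, assisted by any finite-dimensional catalyst and any finite number of copies. We also find the rate. An exact, deterministic assisted conversion, with as many output copies as input copies, exists with probability $\exp(-\kappa\sqrt{\log n}+O(\log\log n))$. Here $\kappa\ge3/8$ is the persistence exponent of the stationary Gaussian process with covariance $e^{-t^2/2}$. The same formula holds for strictly incoherent operations. For one copy and no catalyst, we prove that an exact maximally incoherent conversion exists with probability $O(n^{-1/10})$.
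\end{abstract}

\maketitle

\section{Introduction}

A resource theory orders states by convertibility, and one measure of the strength of this order is the chance that it compares two states picked at random. Nielsen~\cite{Nielsen} conjectured that for entanglement this chance vanishes in high dimension. Cunden, Facchi, Florio and Gramegna~\cite[Theorem 3]{CFFG} proved the corresponding statement for coherence. For incoherent operations (IO), and for their strictly incoherent (SIO) and dephasing covariant (DIO) variants, it says that one uniform point of the simplex rarely majorizes another.

Their proof gives no rate, although their simulations suggest a decay close to $n^{-0.405}$. Jain, Kwan and Michelen~\cite{JKM}, who settled Nielsen's conjecture, obtained the bound $O((n/\log n)^{-1/16})$. This is the best estimate we know of in the literature; see also the review in~\cite{CCGO}.

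These results concern majorization, and there are two standard ways to convert states that majorization does not compare. One is to allow all \emph{maximally incoherent operations} (MIO)~\cite{Aberg}, a class explicitly left out of~\cite{CFFG}. The other is to borrow a catalyst~\cite{JP,BSW} or to process many copies together. Such assistance has been studied numerically for random entangled states~\cite{Duarte,Gupta}. Since the catalyst may be arbitrarily large and tailored to the pair, it could conceivably make a positive fraction of all pairs comparable.

We show that it does not, even when both extensions are used at once. For exact deterministic conversions that preserve the number of copies, and for each of SIO, IO, DIO and MIO, the probability of an assisted conversion is
\[
(\log n)^{O(1)}\,e^{-\kappa\sqrt{\log n}},
\]
with one constant $\kappa$ for all four classes. The upper bound contains the theorem of~\cite{CFFG}. The lower bound shows that with assistance the decay is slower than every power of $n$. Without assistance we prove the bound $O(n^{-1/10})$ for MIO, which improves on~\cite{JKM} both in the class of operations and in the exponent.

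Section~\ref{sec:res} gives the convertibility criteria. Section~\ref{sec:random} couples a pair of random states to a Gaussian noise and states the persistence estimates that we need. Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:end} discusses what remains open. The estimates of Section~\ref{sec:random} are proved in the appendices.

\section{Resource theories of coherence}\label{sec:res}

\subsection{Free operations and assisted conversions}

Every system is finite-dimensional and has a fixed basis $\{\ket i\}$. Composite systems have the product basis. A state is \emph{incoherent} if it is diagonal, and a channel belongs to MIO if it maps incoherent states to incoherent states. For pure states $\psi,\psi'$ on $\mathbb C^n$ we write $\mu_i=|\psi_i|^2$ and $\mu_i'=|\psi_i'|^2$.

The classes SIO, IO and DIO are defined in~\cite{CFFG,CG}. We need only two facts about them. Each contains SIO and is contained in MIO. If $\mu$ is majorized by $\mu'$, written $\mu\prec\mu'$, then some SIO maps $\psi$ to $\psi'$~\cite{WY,Zhu}.

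\begin{mydef}
Let $\mathcal F$ be one of the four classes. We write $\psi\to_{\mathcal F}\psi'$ if $\mathcal E(\psi)=\psi'$ for some $\mathcal E\in\mathcal F$. We write $\psi\Rightarrow_{\mathcal F}\psi'$, and speak of an \emph{assisted conversion}, if
\[
\mathcal E(\psi^{\otimes r}\otimes\tau)=\psi'^{\otimes r}\otimes\tau
\]
for some integer $r\ge1$, some finite-dimensional state $\tau$, possibly mixed, and some $\mathcal E\in\mathcal F$.
\end{mydef}

All of $r$, $\tau$ and $\mathcal E$ may depend on the pair. These relations are countable unions of semialgebraic sets, so they are measurable.

\subsection{Convertibility criteria}

For $\alpha\in\mathbb R$ and $x>0$ let
\[
h_\alpha(x)=\int_1^x(x-y)y^{\alpha-2}\,dy .
\]
This function is nonnegative and strictly convex, and it vanishes at $1$. For $\alpha\ne0,1$ it equals $(x^\alpha-1-\alpha(x-1))/(\alpha(\alpha-1))$. For $\mu,\mu'$ with positive entries put
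\[
D(\alpha)=\sum_ih_\alpha(n\mu_i')-\sum_ih_\alpha(n\mu_i).
\]
If $\alpha\notin[0,1]$, then $D(\alpha)$ has the sign of $\sum_i\mu_i'^\alpha-\sum_i\mu_i^\alpha$.

The next proposition collects known results. Part (i) is due to Klimesh~\cite{Klimesh} and Turgut~\cite{Turgut} for catalysts, and to Mu, Pomatto, Strack and Tamuz~\cite[Proposition 8]{MPST} for copies. Part (ii) is the monotonicity of the R\'enyi entropies of coherence~\cite{CG}, whose proof we recall.

\begin{prop}\label{prop:crit}
(i) Suppose that $\mu,\mu'$ have positive entries, different maxima and different minima, and that $D(\alpha)>0$ for all $\alpha\in\mathbb R$. Then $\mu\otimes c\prec\mu'\otimes c$ for some finite probability vector $c$, and $\mu^{\otimes r}\prec\mu'^{\otimes r}$ for all large $r$.

(ii) If $\psi\Rightarrow_{\MIO}\psi'$, then $\sum_i\mu_i^\alpha\le\sum_i\mu_i'^\alpha$ for all $\alpha>1$.
\end{prop}

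\begin{proof}[Proof of (ii)]
By H\"older's inequality,
\[
F(\rho):=\sum_i\bra i\rho^{1/\alpha}\ket i^\alpha
=\max_{\sigma\text{ incoherent}}\bigl(\operatorname{tr}\rho^{1/\alpha}\sigma^{1-1/\alpha}\bigr)^\alpha .
\]
The trace does not decrease when a channel is applied to both states~\cite{Petz}, so $F$ does not decrease under MIO. Moreover $F$ is positive and multiplicative under tensor products, and $F(\psi)=\sum_i\mu_i^\alpha$.
\end{proof}

Without assistance there are further constraints. The quantities in~\eqref{eq:cube} below are closely related to the distillation norms of Regula, Fang, Wang and Adesso~\cite{RFWA}.

\begin{prop}\label{prop:mio}
If $\psi\to_{\MIO}\psi'$, then $\sum_i(\mu_i-y)_+^2\le\sum_i(\mu_i'-y)_+^2$ for all $y\ge0$.
\end{prop}

\begin{proof}
Let $V$ be a Stinespring isometry of the channel. Since the output is pure, $V\ket\psi=\ket{\psi'}\otimes\ket\chi$ for a unit vector $\chi$. The operator $A=(\mathbb I\otimes\bra\chi)V$ is a Euclidean contraction, and $A^\dagger\ket{\psi'}=\ket\psi$.

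Write $V\ket i=\sum_j\ket j\otimes\ket{v_{ij}}$. The image of $\ketbra i$ is diagonal, so for fixed $i$ the vectors $v_{ij}$ are orthogonal. With suitable phases $\epsilon_j$,
\[
\sum_j|A_{ji}|=\Bigl\langle\chi,\sum_j\epsilon_jv_{ij}\Bigr\rangle\le\Bigl(\sum_j\|v_{ij}\|^2\Bigr)^{1/2}=1 .
\]
Hence $A^\dagger$ maps the set $\{v:\max_i|v_i|\le s\}$ into itself. It follows that $\ket\psi$ is at least as close to this set as $\ket{\psi'}$ is, which means that
\begin{equation}\label{eq:cube}
\sum_i(|\psi_i|-s)_+^2\le\sum_i(|\psi'_i|-s)_+^2\qquad(s\ge0).
\end{equation}
Conclude with the identity $(a^2-s^2)_+^2=4s^2(a-s)_+^2+12\int_s^\infty u(a-u)_+^2\,du$, valid for $a,s\ge0$.
\end{proof}

\section{Random pure states}\label{sec:random}

From now on $\psi,\psi'$ are independent and have the unitarily invariant distribution. We take $n$ large and set
\[
L=\log n,\qquad T=\sqrt L,\qquad g=\log L .
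\]
The letters $c,C$ denote positive absolute constants. A deterministic quantity is \emph{negligible} if it is $O(L^{-p})$ for every $p$, uniformly in the other parameters. An example is $e^{-cg^2}$.

\subsection{Coupling with a Gaussian noise}

The vectors $\mu,\mu'$ are uniform on the simplex. So we may write $n\mu_i=X_i/S$ and $n\mu_i'=X_i'/S'$, where the $X_i,X_i'$ are independent exponential variables of mean one and $S,S'$ are the two sample means.

Let $J=[1/n,L]$, let $z=\int_Je^{-x}dx$, and let $\nu$ be the exponential law conditioned on $J$. Sample points outside $J$ are \emph{outliers}. The \emph{outlier configuration} records their labels and values. It is \emph{regular} if there are at most $L$ outliers and none exceeds $2L$. For $f\in C^1(J)$ put
\[
N(f)=\sum_{i:X_i\in J}f(X_i),\qquad N'(f)=\sum_{i:X'_i\in J}f(X'_i),\qquad \|f\|_*=\max_J|f|+\int_J|f'| .
\]

Let $H=L^2((0,\infty),e^{-x}dx)$, and let $W$ be a white noise on $H$: a centred Gaussian family with $\mathbb E[W(f_1)W(f_2)]=\langle f_1,f_2\rangle$. Let $Q_0$ be the orthogonal projection onto the functions that vanish off $J$ and are orthogonal to the constants. Define $Q_1$ in the same way, with affine functions in place of constants. Both depend only on the restriction to $J$:
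\begin{equation}\label{eq:Q}
Q_0f=(f-\nu f)1_J,\qquad Q_1f=Q_0(f-\beta x),\quad \beta=\operatorname{Cov}_\nu(f,x)/\operatorname{Var}_\nu(x).
\end{equation}

\begin{prop}\label{prop:couple}
The outlier configuration is regular with probability $1-O(1/n)$. The samples can be coupled with $W$ and an event $\Omega$ of probability $1-O(1/n)$, with $(W,1_\Omega)$ independent of the outlier configuration, so that the following holds. Put $\lambda=\sqrt{2n/z}$. If $\Omega$ occurs and the configuration is regular, then for all $f\in C^1(J)$,
\begin{gather}
|N'(f)-N(f)-\lambda W(Q_0f)|\le CL\|f\|_*,\label{eq:kmt}\\
|N(f)-n\nu f|+|N'(f)-n\nu f|\le C\sqrt{nL}\,\|f\|_*,\qquad |S-1|+|S'-1|\le L^2/\sqrt n,\label{eq:dkw}\\
N(1/x)\le nL^2,\qquad N\bigl((x/L)^L\bigr)\le L^2.\label{eq:ends}
\end{gather}
\end{prop}

The proof is in Appendix~\ref{app:couple}.

\subsection{Persistence probabilities}

By a \emph{curve} we mean a $C^1$ map $t\mapsto k_t$ from a compact interval to a real Hilbert space that carries a white noise $W$. We use the continuous version of $W(k_t)$ and write
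\[
q(k)=P\bigl(W(k_t)>0\text{ for all }t\bigr).
\]
Slepian's inequality~\cite{Slepian} says that, among curves of unit vectors, $q$ does not decrease when all the inner products $\langle k_s,k_t\rangle$ increase. We call a curve \emph{positive} if $\|k_t\|=1$ and $\langle k_s,k_t\rangle\ge0$ for all $s,t$. The next lemma uses standard tools of persistence theory; compare~\cite{DPSZ,AD}.

\begin{lem}\label{lem:gauss}
Let $k$ be a positive curve of length at most $\ell$.

(i) If $k$ is cut into finitely many arcs, then $q(k)$ is at least the product of their values of $q$. Moreover $q(k)\ge e^{-C(\ell+1)}$.

(ii) Let $\tilde k$ be a curve on the same interval, also of length at most $\ell$. If $\ell\le L^{C}$, and if $\sup_t\|k_t-\tilde k_t\|$ and $\delta\in\mathbb R$ are negligible, then as $L\to\infty$
\[
P\bigl(W(\tilde k_t)>\delta\text{ for all }t\bigr)=(1+o(1))\,q(k).
\]
\end{lem}

Let $Z$ be the centred stationary Gaussian process with covariance $e^{-(t-s)^2/2}$, and let $p(R)=P(Z>0\text{ on }[0,R])$. By Lemma~\ref{lem:gauss}(i), $-\log p$ is finite and subadditive, so
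\begin{equation}\label{eq:kappa}
\kappa=-\lim_{R\to\infty}R^{-1}\log p(R)
\end{equation}
exists and is finite. This constant also governs the real zeros of random Weyl polynomials~\cite{CanPham}.

We use one exact exponent, found in~\cite{PS,FTZ}. As proved in~\cite[Sec.~3.1]{FTZ}, a power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $C\epsilon^{3/8}$ as $\epsilon\to0$. After normalization and the substitution $x=\tanh t$, the series becomes the stationary process $\widehat Z$ with covariance $1/\cosh(t-s)$. Therefore
\begin{equation}\label{eq:sech}
P(\widehat Z>0\text{ on }[0,R])\le Ce^{-3R/8}.
\end{equation}
Since $e^{-t^2/2}\le1/\cosh t$, Slepian's inequality gives $\kappa\ge3/8$.

Two curves in $H$ describe the criteria of Proposition~\ref{prop:crit}. The first consists of the normalized powers
\[
e_t(x)=\frac{x^{\alpha(t)}}{\sqrt{\Gamma(2\alpha(t)+1)}},\qquad \alpha(t)=\frac{t^2}2-\frac14,\qquad g\le t\le T .
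\]

\begin{lem}\label{lem:powers}
The curve $(e_t)$ is positive and has speed at most $1$. Moreover:

(i) $e_t(x)^2\le\exp\bigl(x-(\sqrt x-t)^2\bigr)$ for $x\ge t^2$.

(ii) For $t\in[g,T-g]$, the quantities $\nu e_t$, $\|e_t-Q_0e_t\|$ and $\|e_t-Q_1e_t\|$ are negligible.

(iii) Uniformly for $R\in[T/4,T]$, we have $q\bigl((e_t)_{g\le t\le R}\bigr)=e^{-\kappa R+O(g)}$.
\end{lem}

The second curve covers a wider range of orders, at a small extra cost.

\begin{lem}\label{lem:all}
For $\alpha\in[-1,L]$ we have $\|Q_1h_\alpha\|\ge c$. On this interval, $k_\alpha=Q_1h_\alpha/\|Q_1h_\alpha\|$ is a positive curve of length $O(T)$, and $q(k)\ge e^{-\kappa T-O(g)}$.
\end{lem}

Lemma~\ref{lem:gauss} is proved in Appendix~\ref{app:gauss}, and Lemmas~\ref{lem:powers} and~\ref{lem:all} in Appendix~\ref{app:curves}.

\section{Volume of the set of convertible states}\label{sec:main}

\subsection{Assisted conversions}

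\begin{thm}\label{thm:main}
Let $\psi,\psi'$ be independent uniformly random pure states on $\mathbb C^n$, and let $\mathcal F$ be SIO, IO, DIO or MIO. With $\kappa\in[3/8,\infty)$ given by~\eqref{eq:kappa}, there is an absolute constant $C$ such that, for all large $n$,
\[
(\log n)^{-C}e^{-\kappa\sqrt{\log n}}\le P(\psi\Rightarrow_{\mathcal F}\psi')\le(\log n)^{C}e^{-\kappa\sqrt{\log n}} .
\]
The same bounds hold if one allows only a pure catalyst and a single copy, or only many copies and no catalyst.
\end{thm}

\begin{proof}[Proof of the upper bound]
It suffices to treat MIO. Let $M$ be the least positive integer with $\max_iX_i'\le L+M$. It is a function of the outlier configuration, and $P(M\ge m)\le e^{1-m}$.

Condition on a regular configuration with $M=m\le L/4$. Suppose that $\Omega$ occurs and that $\psi\Rightarrow_{\MIO}\psi'$. For $t\in[g,T-g-\sqrt m]$, Proposition~\ref{prop:crit}(ii) and~\eqref{eq:dkw} give
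\[
N'(e_t)+Le_t(L+m)\ge\sum_ie_t(X_i')\ge(S'/S)^{\alpha(t)}\sum_ie_t(X_i)\ge\Bigl(1-\frac{CL^3}{\sqrt n}\Bigr)N(e_t).
\]
Since $\|e_t\|_*\le2e_t(L)$, it follows from~\eqref{eq:kmt} and~\eqref{eq:dkw} that
\[
\lambda W(Q_0e_t)\ge-CL^4\bigl(e_t(L+m)+\sqrt n\,\nu e_t\bigr).
\]
By Lemma~\ref{lem:powers}, $\nu e_t$ is negligible and $e_t(L+m)^2\le n\,e^{m-(g+\sqrt m)^2}\le n\,e^{-g^2}$. So $W(Q_0e_t)>-\delta$ on the whole interval, for a negligible $\delta>0$.

The conditioning does not affect the law of $W$. By Lemma~\ref{lem:gauss}(ii) and Lemma~\ref{lem:powers}(ii),(iii), the last event has probability $e^{-\kappa(T-\sqrt m)+O(g)}$. Adding the probabilities of $\Omega^c$, of irregular configurations and of $M>L/4$, we obtain
\[
P(\psi\Rightarrow_{\MIO}\psi')\le O(n^{-1/4})+e^{-\kappa T+O(g)}\sum_{m\ge1}e^{1-m+\kappa\sqrt m}=e^{-\kappa T+O(g)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
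Almost surely $\mu,\mu'$ have positive entries, different maxima and different minima. By Proposition~\ref{prop:crit}(i), all the lower bounds follow if $D>0$ on $\mathbb R$ with probability at least $e^{-\kappa T-O(g)}$.

\emph{Step 1: the event.} The Gaussian approximation fails at orders $\alpha$ for which the extreme components dominate. We control these orders by prescribing two outliers. Let $E$ be the event that $X$ has no outliers and that $X'$ has exactly two,
\[
a\in(0,L^{-40}/n],\qquad b\in[L+40g,\,L+40g+1].
\]
Each interval has probability at least $cL^{-40}/n$, and $z\ge1-2/n$. Hence
\[
P(E)\ge n(n-1)z^{2n-2}(cL^{-40}/n)^2\ge cL^{-80}.
\]
Let $G$ be the event that $W(k_\alpha)>e^{-g^2/4}$ for all $\alpha\in[-1,L]$. By independence and Lemmas~\ref{lem:gauss}(ii) and~\ref{lem:all},
\[
P(E\cap G\cap\Omega)\ge P(E)\bigl(P(G)-O(1/n)\bigr)\ge e^{-\kappa T-O(g)} .
\]
We work on $E\cap G\cap\Omega$, where the configuration is regular, and show that $D>0$ everywhere.

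\emph{Step 2: the orders $\alpha\le-1$ and $\alpha\ge L$.} We have $(b/L)^L\ge L^{40}/2$ and $(S'/S)^L=1+o(1)$. So~\eqref{eq:ends} gives
\[
\sum_iS/X_i<S'/a,\qquad \sum_i(X_i/S)^L<(b/S')^L .
\]
Because $\ell^p$ norms decrease in $p$, a single term of $\sum_i\mu_i'^\alpha$ exceeds $\sum_i\mu_i^\alpha$ in both ranges. Thus $D(\alpha)>0$ there.

\emph{Step 3: linearization.} Let $\alpha\in[-1,L]$, and write $h=h_\alpha$ and $m_\alpha=\|h\|_*$. Then
\[
c\le m_\alpha\le2\bigl(h(1/n)+h(L)\bigr),
\]
where the lower bound comes from Lemma~\ref{lem:all}. Comparing second derivatives shows that $S^\alpha h(x/S)=h(x)-h(S)-h'(S)(x-S)$. Summing over each sample gives
\[
S'^\alpha D(\alpha)=h(a)+h(b)+N'(h)-nh(S')-(S'/S)^\alpha\bigl(N(h)-nh(S)\bigr).
\]
By~\eqref{eq:dkw}, both $nh(S)$ and $nh(S')$ are $O(L^4)$, and $(S'/S)^\alpha=1+\alpha(S'-S)+O(L^6/n)$. Using $N(h)\le nm_\alpha$ and~\eqref{eq:dkw} again, we get
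\begin{equation}\label{eq:lin0}
S'^\alpha D(\alpha)=h(a)+h(b)+N'(h)-N(h)-\alpha(\nu h)\,n(S'-S)+O(L^6m_\alpha).
\end{equation}

The coefficient $\alpha\nu h$ is almost the slope $\beta$ that~\eqref{eq:Q} assigns to $h$. Indeed, $xh'=\alpha h+x-1$ and $(x-1)e^{-x}=(-xe^{-x})'$, so integration by parts gives
\[
\nu\bigl((x-1)h\bigr)=\alpha\nu h+\nu(x-1)+O(Lm_\alpha/n).
\]
Since $\nu(x-1)=O(L/n)$ and $\operatorname{Var}_\nu(x)=1+O(L^2/n)$, we find $\beta=\alpha\nu h+O(L^3m_\alpha/n)$. In particular $|\beta|\le CLm_\alpha$ and $\|h-\beta x\|_*\le CL^2m_\alpha$.

Now replace $\alpha\nu h$ by $\beta$ in~\eqref{eq:lin0}, substitute $n(S'-S)=N'(x)-N(x)+a+b$, and apply~\eqref{eq:kmt} to $h-\beta x$. The result is
\begin{equation}\label{eq:lin}
S'^\alpha D(\alpha)=h(a)+h(b)+\lambda W(Q_1h)+O(L^6m_\alpha).
\end{equation}

\emph{Step 4: the error term.} The three main terms of~\eqref{eq:lin} are positive, and the third is at least $\sqrt n\,e^{-g^2/4}\|Q_1h\|$. In each of the following ranges, one of them exceeds the error.
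\begin{itemize}
\item For $-1\le\alpha\le-1/4$ we have $m_\alpha\le Cn^{|\alpha|}$, so $h(a)\ge ca^\alpha\ge cL^{10}m_\alpha$.
\item For $-1/4\le\alpha\le\alpha(g)$ we have $m_\alpha\le C(n^{1/4}+L^{g^2})\le n^{1/3}$, while $\|Q_1h\|\ge c$.
\item For $\alpha(g)\le\alpha\le L/4$, write $\alpha=\alpha(t)$, so that $t\in[g,T-g]$. Here $m_\alpha\le CL^\alpha/(\alpha(\alpha-1))$. By Lemma~\ref{lem:powers},
\[
\frac{m_\alpha}{\|Q_1h\|}\le\frac{Ce_t(L)}{\|Q_1e_t\|}\le C\sqrt n\,e^{-g^2/2}.
\]
\item For $L/4\le\alpha\le L$, the same bound on $m_\alpha$ gives $h(b)\ge c(b/L)^\alpha m_\alpha\ge cL^{10}m_\alpha$.
\end{itemize}
Hence $D(\alpha)>0$ on $[-1,L]$ as well.
\end{proof}

\subsection{Maximally incoherent operations without assistance}

\begin{thm}\label{thm:mio}
Let $\psi,\psi'$ be independent uniformly random pure states on $\mathbb C^n$, and let $\gamma=3/(8\sqrt{14})>1/10$. Then
\[
P(\psi\to_{\MIO}\psi')\le n^{-\gamma+o(1)}=O(n^{-1/10}).
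\]
\end{thm}

\begin{proof}
For real $y\ge0$ let $f_y(x)=e^{y/2}(x-y)_+^2/\sqrt{24}$. A direct computation gives
\[
\langle f_y,f_{y'}\rangle=\varrho(|y-y'|/2),\qquad \varrho(u)=e^{-u}(1+u+u^2/3).
\]
Restrict to $y\in[g^2,L-g^2]$. Then $(f_y)$ is a positive curve of length $O(L)$. The quantities $\nu f_y\le Ce^{-y/2}$ and $\|f_y1_{x>L}\|$ are negligible, and hence so is $\|f_y-Q_0f_y\|$. Also, $\|f_y\|_*$ and $f_y(3L)$ are at most $CL^2\sqrt n\,e^{-g^2/2}$.

Suppose that $\psi\to_{\MIO}\psi'$, that $\Omega$ occurs, and that the configuration is regular. Proposition~\ref{prop:mio} gives
\[
\sum_if_y(X_i/S)\le\sum_if_y(X_i'/S').
\]
The outliers contribute at most $Lf_y(3L)$ to these sums. For $x\in J$,
\[
|f_y(x/S)-f_y(x)|\le CL^2|S-1|\,e^{y/2}1_{x>y-1}\le CL^4n^{-1/2}f_{y-2}(x),
\]
and the same holds with $S'$. By~\eqref{eq:dkw}, all these errors add up to $\sqrt n$ times a negligible quantity. Thus~\eqref{eq:kmt} yields $W(Q_0f_y)>-\delta$ for all $y$ in the interval, with $\delta$ negligible. By Lemma~\ref{lem:gauss}(ii),
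\[
P(\psi\to_{\MIO}\psi')\le(1+o(1))\,q\bigl((f_y)\bigr)+O(1/n).
\]

We claim that $\varrho(u)\le1/\cosh(\omega u)$ for $u\ge0$, where $\omega=\sqrt{2/7}$. With $w=u^2/(1+u)$ we have $-(\log\varrho)'=u/(3+w)$. So it suffices to prove $(3+w)^2\le\omega^{-2}u^2\coth^2(\omega u)$. The bound $\sinh v\le ve^{v^2/6}$ gives $\coth^2v\ge v^{-2}+2/3$. Since $u^2\ge w+w^2$,
\[
\omega^{-2}u^2\coth^2(\omega u)-(3+w)^2\ge\tfrac{49}4+\tfrac73(w+w^2)-(3+w)^2=\tfrac43w^2-\tfrac{11}3w+\tfrac{13}4 .
\]
The last quadratic has negative discriminant, which proves the claim.

Hence $\langle f_y,f_{y'}\rangle\le1/\cosh((y-y')/\sqrt{14})$. Slepian's inequality and~\eqref{eq:sech} give $q((f_y))\le Ce^{-\gamma(L-2g^2)}$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

\subsection{Catalysts compared with larger classes of operations}

Condition on the event that $\psi$ can be converted into $\psi'$ by an SIO with a pure catalyst. By Theorems~\ref{thm:main} and~\ref{thm:mio}, the conditional probability that some MIO performs the conversion without a catalyst is $O(n^{-1/10})$. In terms of volume, a catalyst therefore gains much more than any enlargement of the class of free operations. Once assistance is allowed, passing from SIO to MIO changes the volume by at most a power of $\log n$.

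\subsection{Open questions}

We have not found a closed form for $\kappa$ or the exact power of $\log n$ in Theorem~\ref{thm:main}. That power may depend on the class. Theorem~\ref{thm:mio} is only an upper bound, and we do not claim that its exponent is optimal.

\appendix

\section{Proof of Proposition~\ref{prop:couple}}\label{app:couple}

If $\Sigma$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{eq:chernoff}
P(\Sigma>u)\le e^{2\mathbb E\Sigma-u}.
\end{equation}
The expected number of outliers is at most $4$, and some point exceeds $2L$ with probability at most $2/n$. This proves the first assertion.

The Koml\'os--Major--Tusn\'ady theorem~\cite{KMT} couples the empirical distribution function $F_n$ of $n$ independent uniform variables with a Brownian bridge $B$ so that, for all $v\ge0$,
\[
P\Bigl(\sup_u|n(F_n(u)-u)-\sqrt nB(u)|>C\log n+v\Bigr)\le Ce^{-cv}.
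\]
Take two independent copies of this coupling. Transform the uniform variables into samples $(Y_i)$ and $(Y_i')$ from $\nu$ by inverting its distribution function $F_\nu$. Let $\Omega$ be the event that both coupling errors are at most $CL$, that both bridges are bounded by $\sqrt L$, and that~\eqref{eq:ends} holds for the sums over $(Y_i)$.

A bridge exceeds $\sqrt L$ in absolute value with probability at most $2e^{-2L}$. The functions $f=1/(nx)$ and $f=(x/L)^L$ map $J$ into $[0,1]$ and satisfy $n\nu f\le CL$, the second by Stirling's formula. So~\eqref{eq:chernoff} applies to both, and $P(\Omega^c)=O(1/n)$.

The processes $\sqrt n\,(B'-B)(F_\nu(x))$ and $\lambda W(Q_01_{[0,x]})$ have the same covariance. After enlarging the probability space, we may choose $W$ so that they coincide. Since $Q_0f=-\int_Jf'(x)\,Q_01_{[0,x]}\,dx$, this fixes a version of $W(Q_0f)$ for all $f\in C^1(J)$ at once. Integration by parts now gives~\eqref{eq:kmt} and the first bound in~\eqref{eq:dkw} for the sums over $(Y_i)$ and $(Y_i')$.

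Finally, independently of all this, replace each of the $2n$ points with probability $1-z$ by an exponential variable conditioned to lie outside $J$. The resulting samples $X,X'$ have the required law, and their outlier configuration is independent of $(W,1_\Omega)$. For a regular configuration, the deleted points change each sum by at most $L\|f\|_*$, and they can only decrease the sums in~\eqref{eq:ends}. The bound on $S$ follows from $nS=N(x)+O(L^2)=n+O(L^{3/2}\sqrt n)$, and likewise for $S'$.\qed

\section{Gaussian persistence estimates}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(i) The product bound is Slepian's inequality, applied against the process in which the arcs are independent. On an arc of length at most $1/10$ that starts at $t_0$, the process stays positive with probability at least
\[
P(W(k_{t_0})>1)-\mathbb E\int|W(\dot k_t)|\,dt\ge0.15-0.1 .
\]
At most $10\ell+1$ such arcs are needed.

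(ii) Let $d=k-\tilde k$, $\eta=\sup_t\|d_t\|$ and $u=\ell+L$. By (i), $e^{-u^2/4}=o(q(k))$. We have
\[
\sup_tW(d_t)^2\le W(d_{t_0})^2+2\int|W(d_t)W(\dot d_t)|\,dt .
\]
The right side is a mixture, of total weight at most $\eta^2+4\eta\ell$, of products $|\xi\zeta|$ of two standard Gaussian variables. Whatever their correlation, $\mathbb Ee^{|\xi\zeta|/4}\le\sqrt2$. By the inequalities of Jensen and Markov, $\sup_t|W(d_t)|\le u(\eta^2+4\eta\ell)^{1/2}$ except with probability $2e^{-u^2/4}$.

Put $\epsilon=|\delta|+u(\eta^2+4\eta\ell)^{1/2}$, which is negligible. Up to an error $o(q(k))$, the probability in the lemma lies between $P(\min_tW(k_t)>\epsilon)$ and $P(\min_tW(k_t)>-\epsilon)$.

Choose at most $\ell+1$ points $k_{t_i}$ such that every $k_t$ is within distance $1$ of one of them, and let $v=2\epsilon\sum_ik_{t_i}$. Positivity gives $\langle v,k_t\rangle\ge\epsilon$ for all $t$, and $\|v\|$ is negligible. By the Cameron--Martin formula, the two probabilities above lie between the two numbers
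\[
\mathbb E\Bigl[1_{\{\min_tW(k_t)>0\}}\,e^{\mp W(v)-\|v\|^2/2}\Bigr].
\]
On $\{|W(v)|\le u\|v\|\}$ the exponential is $1+o(1)$. The complement contributes $O(e^{-u^2/4})$ by the Cauchy--Schwarz inequality. So both numbers are $(1+o(1))q(k)$.
\end{proof}

In this proof $L$ could be any parameter tending to infinity. We use this freedom in the next lemma.

\begin{lem}\label{lem:rate}
As $R\to\infty$, $p(R)=e^{-\kappa R+O(\log R)}$.
\end{lem}

\begin{proof}
Write $U=-\log p$. Subadditivity gives $U(R)\ge\kappa R$.

For the converse, realize $Z(t)=W(\varphi_t)$ with $\varphi_t(x)=(2/\pi)^{1/4}e^{-(x-t)^2}$ in $L^2(\mathbb R)$. Multiply $\varphi_t$ by a smooth cutoff that depends only on $x-t$, equals $1$ for $|x-t|\le\log R-1$ and vanishes for $|x-t|\ge\log R$. The change is $O(R^{-j})$ for every $j$. The modified process is stationary, and its restrictions to $[0,R]$ and $[R+2\log R,2R+2\log R]$ are independent. Lemma~\ref{lem:gauss}, with parameter $R$, therefore gives
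\[
R^{-C}p(2R)\le p(2R+2\log R)\le(1+o(1))\,p(R)^2 .
\]
Hence $U(2R)\ge2U(R)-C\log R$ for large $R$. Iterating,
\[
\kappa\ge\frac{U(R)}R-C\sum_{j\ge0}\frac{\log(2^jR)}{2^{j+1}R}\ge\frac{U(R)-C\log R}{R}.\qedhere
\]
\end{proof}

\section{Proofs of Lemmas~\ref{lem:powers} and~\ref{lem:all}}\label{app:curves}

We use two elementary bounds on $Q_1$. The Gram matrix of $1_J$ and $x1_J$ converges to a nonsingular matrix, so
\begin{equation}\label{eq:aff}
\|f1_J-Q_1f\|\le C\langle f1_J,1+x\rangle\qquad\text{for }f\ge0 .
\end{equation}
For fixed $A\ge1$ and smooth convex $f$, integrating $Q_1f$ against the second derivative of a nonnegative bump function supported in $[A,A+1]$ gives
\begin{equation}\label{eq:curv}
\|Q_1f\|\ge c_A\min_{[A,A+1]}f'' .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:powers}]
(i) Let $v=2\alpha(t)\le t^2$. Using $\Gamma(v+1)\ge(v/e)^v$ and $\log y\le2(\sqrt y-1)$, we get
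\[
e_t(x)^2e^{-x}\le\exp\bigl(v\log(x/v)+v-x\bigr)\le\exp\bigl(-(\sqrt x-\sqrt v)^2\bigr).
\]
This implies the claim, since $\sqrt v\le t\le\sqrt x$.

(ii) By (i), $\|e_t1_{x>L}\|^2\le CTe^{-g^2}$. Also $\|e_t1_{x<1/n}\|^2\le1/n$. With $\alpha=\alpha(t)\ge\alpha(g)$, Stirling's formula gives
\[
\langle e_t,1+x\rangle=\frac{(\alpha+2)\Gamma(\alpha+1)}{\sqrt{\Gamma(2\alpha+1)}}\le C\alpha^22^{-\alpha},
\]
which is negligible. Now use~\eqref{eq:aff} and $\|e_t-Q_0e_t\|\le\|e_t-Q_1e_t\|$.

(iii) Let $\Phi(u)=\log\Gamma(u+1/2)$. Comparing $\Phi''(u)=\sum_{j\ge0}(u+j+1/2)^{-2}$ with integrals gives $1/(u+1/2)\le\Phi''(u)\le1/u$. Put $w=(t^2+s^2)/2$, $d=|t^2-s^2|/2$ and $\Delta=|t-s|$. Then
\[
-\log\langle e_s,e_t\rangle=\frac{\Phi(w+d)+\Phi(w-d)}2-\Phi(w)=\frac12\int_0^d(d-y)\bigl(\Phi''(w+y)+\Phi''(w-y)\bigr)dy .
\]
The sum of second derivatives is at least $2/(w+1/2)$. It is at most $2w/(w^2-y^2)\le2w^2(w^2-y^2)^{-3/2}$. So the whole expression lies between $d^2/(2w+1)$ and $w-\sqrt{w^2-d^2}$, that is,
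\begin{equation}\label{eq:corr}
\frac{\Delta^2}{2}\Bigl(1+\frac{\Delta^2+2}{(t+s)^2}\Bigr)^{-1}\le-\log\langle e_s,e_t\rangle\le\frac{\Delta^2}2 .
\end{equation}

The right inequality gives positivity and $\|e_t-e_s\|\le\Delta$. By Slepian's inequality it also gives $q((e_t)_{g\le t\le R})\ge p(R)$.

For the opposite bound, let $\theta(t)=t+g^2/t$ and $\epsilon=e^{-g^2/6}$. Note that $|\theta(t)-\theta(s)|=\Delta(1-g^2/(ts))$ for $s,t\ge g$. If $\Delta\le g$, then $(\Delta^2+2)/(t+s)^2\le g^2/(ts)$, so the left side of~\eqref{eq:corr} is at least $(\theta(t)-\theta(s))^2/2$. If $\Delta>g$, it is at least $\Delta^2/6>g^2/6$. In both cases
\[
\langle e_s,e_t\rangle\le(1-\epsilon)e^{-(\theta(t)-\theta(s))^2/2}+\epsilon .
\]
The right side is the inner product along the curve $\sqrt{1-\epsilon}\,\varphi_{\theta(t)}\oplus\sqrt\epsilon$ in $L^2(\mathbb R)\oplus\mathbb R$. This curve is at negligible distance from $\varphi_{\theta(t)}\oplus0$. Slepian's inequality and Lemma~\ref{lem:gauss}(ii) give $q((e_t)_{g\le t\le R})\le(1+o(1))p(R-2g)$. Lemma~\ref{lem:rate} completes the proof.
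\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:all}]
Since $h_\alpha''\ge1/8$ on $[1,2]$, the bound $\|Q_1h_\alpha\|\ge c$ follows from~\eqref{eq:curv}.

\emph{Positivity.} This is a classical Chebyshev-type inequality for convex functions. The function $Q_1h_\alpha$ is orthogonal to all affine functions, so it changes sign at least twice in $J$. Being strictly convex on $J$, it has exactly two zeros there and the sign pattern $+,-,+$. Subtracting from $h_{\alpha'}$ its affine interpolant at these two zeros gives a function with the same signs. Hence $\langle Q_1h_\alpha,Q_1h_{\alpha'}\rangle\ge0$.

\emph{Speed.} For $\alpha\in[-1/4,2]$ we have $|\partial_\alpha h_\alpha|\le|\log x|\,(h_{-1/4}+h_2)\in H$. So the speed of $k$ is bounded on this range.

For the remaining $\alpha$, let $f=x^\alpha1_J$, so that $k_\alpha=Q_1f/\|Q_1f\|$. We first show that $\|f\|\le C\|Q_1f\|$. Fix $A$ so large that, by the Cauchy--Schwarz inequality, the region outside $[1/A,A]$ contributes at most $\|f\|/2$ to the right side of~\eqref{eq:aff}. The region $[1/A,A]$ contributes at most $CA^{|\alpha|}$, and this is at most $C\|Q_1f\|$ by~\eqref{eq:curv}. The triangle inequality gives the claim.

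The derivative $\dot k_\alpha$ is the component of $Q_1(f\log x)/\|Q_1f\|$ orthogonal to $k_\alpha$. Therefore
\[
\|\dot k_\alpha\|\le C\min_{m\in\mathbb R}\frac{\|(\log x-m)f\|}{\|f\|}.
\]
Put $u=2\alpha+1$ and $y=\log x$. The minimum is the standard deviation of the log-concave density proportional to $w(y)=\exp(uy-e^y)$ on $[-L,g]$. A log-concave density on the line with variance one is bounded by $1$~\cite[Lemma 5.5]{LV}. Hence $\|\dot k_\alpha\|\le C\int w/\max w$, which gives
\[
\|\dot k_\alpha\|\le C\times
\begin{cases}
\min(L,1/|u|),&-1\le u\le1/2,\\
u^{-1/2},&5\le u\le L,\\
\min\bigl(1/T,1/(u-L)\bigr),&L\le u\le2L+1 .
\end{cases}
\]
In the first case, $w$ is within a factor $e$ of $e^{uy}$ on $[-L,0]$ and has a bounded integral on $[0,g]$. In the second, $\int w\le\Gamma(u)$ and $\max w=(u/e)^u$. In the third, $w$ is largest at $g$, and for $y\ge0$ the ratio
\[
w(g-y)/w(g)=\exp\bigl(-(u-L)y-L(e^{-y}-1+y)\bigr)
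\]
is bounded both by $e^{-(u-L)y}$ and by its value at $u=L$.

\emph{Conclusion.} The order $\alpha(t)$ corresponds to $u=t^2+1/2$. Integrating the speed shows that the whole curve has length $O(T)$, and that the arcs $\alpha\le\alpha(g)$ and $\alpha\ge\alpha(T-g)$ have length $O(g)$. By Lemma~\ref{lem:gauss}(i), each of these two arcs has $q\ge e^{-O(g)}$.

On the middle arc, $\|k_{\alpha(t)}-e_t\|$ is negligible by Lemma~\ref{lem:powers}(ii). So this arc has $q=e^{-\kappa T+O(g)}$, by Lemmas~\ref{lem:gauss}(ii) and~\ref{lem:powers}(iii). The product bound in Lemma~\ref{lem:gauss}(i) finishes the proof.
\end{proof}

\end{document}
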